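# The Price of Feasibility for $(L_0,L_1)$-Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient (EG) and Past Extragradient (PEG) evaluate the operator of a variational inequality (VI) only at feasible points. For Lipschitz operators this costs nothing, because EG is optimal among all first-order methods. We show that for $(L_0,L_1)$-Lipschitz operators it has a cost, and we determine that cost up to constants. Let $D$ bound the initial distance to the solution, and let $\kappa$ be the condition number at the solution. If queries may lie within distance $\delta\le 1/L_1$ of the feasible set and $\kappa\gtrsim L_1D$, the oracle complexity of strongly monotone VIs is
$$\Theta\Big(\kappa\log\frac{D^2}{\varepsilon}+L_1D\min\Big\{\kappa,\frac D\delta\Big\}\Big).$$
An analogous formula holds for monotone VIs. Thus staying feasible can slow every method, randomized or not, by a factor of order $L_1D$. The upper bounds are attained by EG and PEG with a relaxed projection. At $\delta=0$ these are exactly the methods of Greenberg and Loizou. When the assumptions on the operator hold in a neighborhood of the feasible set, our analysis removes the exponential factor from their rates and shows that their methods are optimal among feasible ones.

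## 1 Introduction

Variational inequalities give a common formulation of constrained minimization, min-max optimization and equilibrium problems [5]. Given a closed convex set $U\subset\mathbb R^d$ and an operator $F$, the task is to
$$\text{find } x^*\in U \text{ such that } \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in U. \tag{1}$$
We write $U_\delta=\{x:\operatorname{dist}(x,U)\le\delta\}$, and $P_U$ for the projection onto $U$.

**Problem Classes and Algorithms.** Zhang et al. [15] introduced $(L_0,L_1)$-smoothness, and Vankov et al. [12] carried it over to VIs.

**Assumption 1.1.** $F:\mathbb R^d\to\mathbb R^d$ is monotone, and for some $L_0,L_1>0$ and all $x,y$,
$$\|F(x)-F(y)\|\le\Big(L_0+L_1\max_{v\in[x,y]}\|F(v)\|\Big)\|x-y\|. \tag{2}$$
For the initial point $x_0\in U$, some solution $x^*$ satisfies $\|x_0-x^*\|\le D$ and $\|F(x^*)\|\le F_*$.

We set $L_*=L_0+L_1F_*$. We assume $L_1D\ge1$, since otherwise $F$ is $O(L_*)$-Lipschitz on the relevant ball. The VI is called *$\mu$-strongly monotone* if, in addition, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $U_{1/L_1}$. Our upper bounds use Assumption 1.1 only on $U_{1/L_1}$.

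The standard methods for (1) are EG [7] and PEG [9]. For unconstrained monotone problems, Choudhury and Loizou [3] analyzed EG under (2), and Rudomanov et al. [10] found the oracle complexity up to a logarithm. With constraints, [10] showed that $L_0$, $L_1$ and the diameter do not bound the complexity, so a parameter such as $F_*$ is needed. Greenberg and Loizou [6] proved constrained rates for EG and PEG in terms of $F_*$. Their rates are exponential in $L_1D$, and they left open whether this can be avoided.

Constraints interact with (2) in a particular way. At an approximate solution, $F$ may have a large component normal to $U$. The projection discards this component, yet it still enlarges the Lipschitz constant that (2) permits. Following it outward might lead to a region where $F$ is better behaved. We therefore ask:

> *Does it pay to evaluate $F$ outside $U$, and if so, how far outside must one go?*

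### 1.1 Main Contributions

**Table 1.** Operator evaluations needed for accuracy $\varepsilon$. The last two rows assume $\kappa\gtrsim L_1D$.

| Work | Queries | Monotone, $\kappa=L_*D^2/\varepsilon$ | Strongly monotone, $\kappa=L_*/\mu$ |
|---|---|---|---|
| [6], EG, assumptions on $U$ only | $U$ | $O(\kappa L_1De^{L_1D})$ | $O(\kappa L_1De^{L_1D}\log\frac{D^2}{\varepsilon})$ |
| [10], unconstrained | $\mathbb R^d$ | $\tilde\Theta(\kappa+(L_1D)^{6/5})$ | – |
| This work | $U$ | $\Theta(\kappa L_1D)$ | $\Theta(\kappa\log\frac{D^2}{\varepsilon}+\kappa L_1D)$ |
| This work | $U_\delta$ | $\Theta(\kappa+L_1D\min\{\kappa,\frac D\delta\})$ | $\Theta(\kappa\log\frac{D^2}{\varepsilon}+L_1D\min\{\kappa,\frac D\delta\})$ |

**Convergence guarantees for every tolerance $\delta$.** We analyze relaxed versions of EG and PEG whose iterates stay in $U_\delta$ (Theorems 3.1 and 3.2). They need no knowledge of $D$, $\mu$ or $\varepsilon$.

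**Polynomial rates for the existing methods.** The case $\delta=0$ answers the question of [6] with unchanged stepsizes, provided that $F$ is monotone and satisfies (2) on $U_{1/L_1}$. This proviso is stronger than the hypothesis of [6]. Their quartic min-max example satisfies it, as does their traffic example once the costs are extended as constants to negative flows.

**Matching lower bounds.** No randomized method improves these rates by more than a constant (Theorem 4.1). To our knowledge, this is the first unbounded separation between feasible and infeasible methods for this class.

## 2 On Leaving the Feasible Set: Setting and Stepsizes

Fix $\delta\in[0,1/L_1]$, with the convention that a quotient by $\delta=0$ is $+\infty$. A *$\delta$-feasible method* is a possibly randomized rule that knows $U$, $x_0$ and the constants, queries $F$ only in $U_\delta$, and outputs a point of $U_\delta$.

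For strongly monotone VIs the error of $x$ is $\|x-x^*\|^2$, so the output can be projected onto $U$ at no loss. For monotone VIs the error is
$$\operatorname{Err}(x)=\sup_{y\in B}\langle F(y),x-y\rangle+\tau_*\operatorname{dist}(x,U),$$
where $B=\{y\in U:\|y-x^*\|\le2D\}$ and $\tau_*=F_*+L_*/L_1$. On $U$ this is the usual restricted gap. By (1), every $x$ satisfies
$$\langle F(x^*),x-x^*\rangle\ge-F_*\operatorname{dist}(x,U). \tag{3}$$
Hence $\operatorname{Err}(x)\le\varepsilon$ forces $\operatorname{dist}(x,U)\le L_1\varepsilon/L_*$.

We use one known consequence of (2).

**Proposition 2.1** ([3]; see also [6]). *If (2) holds on a convex set, then on that set*
$$\|F(x)-F(y)\|\le(L_0+L_1\|F(y)\|)\,e^{L_1\|x-y\|}\|x-y\|.$$

### 2.1 Stepsize Selection

Let $\tau=\tau_*$ if $\delta>0$, and $\tau=0$ if $\delta=0$. In both cases $L_1\tau\le2L_*$. Let $h=\tau\operatorname{dist}(\cdot,U)$ on $U_\delta$, and $h=+\infty$ elsewhere. The proximal map $\Pi_\gamma$ of $\gamma h$ is the identity on $U$. For $v\notin U$ it is
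$$\Pi_\gamma(v)=P_U(v)+\min\{\delta,(\operatorname{dist}(v,U)-\gamma\tau)_+\}\,\frac{v-P_U(v)}{\|v-P_U(v)\|},$$
so it costs one projection. The relaxed methods are
$$\hat x_k=\Pi_{\gamma_k}(x_k-\gamma_kF(\tilde x_k)),\qquad x_{k+1}=\Pi_{\gamma_k}(x_k-\gamma_kF(\hat x_k)), \tag{4}$$
with stepsizes
$$\gamma_k=\frac{\nu\,e^{-L_1\|x_k-\tilde x_k\|}}{L_0+L_1\tau+L_1\|F(\tilde x_k)\|}. \tag{5}$$
Here $\tilde x_k=x_k$ for EG, and $\tilde x_k=\hat x_{k-1}$ for PEG, with $\hat x_{-1}=x_0$. For $\delta=0$ these are the methods and stepsizes of [6].

Put $C_\nu=\nu e^\nu$. Let $\theta=1-C_\nu^2$ for EG and $\theta=\frac12-2C_\nu^2$ for PEG. We fix any $\nu>0$ with $\theta>0$, and define
$$d_k=\|x_k-\hat x_k\|+\|x_k-\tilde x_k\|,\qquad V_k(y)=\|x_k-y\|^2+\|x_k-\tilde x_k\|^2,$$
$$m_k=\frac{x_k-x_{k+1}}{\gamma_k}-F(\hat x_k)\in\partial h(x_{k+1}).$$

**Lemma 2.2.** *The iterates satisfy $\|\hat x_k-x_k\|\le\nu/L_1$ and*
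$$\|x_{k+1}-\hat x_k\|\le\gamma_k\|F(\hat x_k)-F(\tilde x_k)\|\le C_\nu d_k. \tag{6}$$
*Moreover, for every $y\in U$,*
$$V_{k+1}(y)\le V_k(y)-\theta d_k^2-2\gamma_k\Big[\langle F(\hat x_k),\hat x_k-y\rangle+h(\hat x_k)+\delta(\|m_k\|-\tau)_+\Big]. \tag{7}$$

The last term in (7) is the benefit of leaving $U$: a large normal component now produces descent.

### 2.2 Lower Bounds on Stepsizes

A single stepsize can be exponentially small. We show that this happens only in iterations that make substantial progress. Write $V_k=V_k(x^*)$ and $\Delta_k=V_k-V_{k+1}$.

**Lemma 2.3.** *For every $k$, we have $\Delta_k\ge0$ and*
$$\frac\nu2\le9L_*\gamma_k+\min\Big\{3L_*L_1\gamma_k\sqrt{V_k},\ \frac{L_1\Delta_k}{2\delta}\Big\}+\frac{9L_1^2\Delta_k}{\nu\theta}. \tag{8}$$

## 3 Convergence Analysis

Below, $c_\nu$ denotes a constant that depends only on $\nu$, and
$$\Phi_\delta(\kappa)=L_1D\min\{\kappa,D/\delta\}.$$
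When $\kappa\ge L_1D$, we have $(L_1D)^2\le\Phi_\delta(\kappa)$. The last term in each of the next two theorems is then absorbed.

### 3.1 Monotone VIs

**Theorem 3.1.** *Let Assumption 1.1 hold and let $\kappa=L_*D^2/\varepsilon$. For both methods (4)–(5), the average $\bar x_K=\sum_{k<K}\gamma_k\hat x_k/\sum_{k<K}\gamma_k$ satisfies $\operatorname{Err}(\bar x_K)\le\varepsilon$ whenever*
$$K\ge c_\nu\big(\kappa+\Phi_\delta(\kappa)+(L_1D)^2\big).$$

For $\delta=0$, the effective Lipschitz constant is $L_*L_1D$. In the EG bound of [6] it is $L_*L_1De^{L_1D}$.

### 3.2 Strongly Monotone VIs

**Theorem 3.2.** *Let Assumption 1.1 hold, let the VI be $\mu$-strongly monotone, and let $\kappa=L_*/\mu$ and $\varepsilon\le D^2$. Both methods (4)–(5) satisfy $\|x_K-x^*\|^2\le\varepsilon$ whenever*
$$K\ge c_\nu\Big(\kappa\log\frac{D^2}\varepsilon+\Phi_\delta(\kappa)+(L_1D)^2\Big).$$

At $\delta=1/L_1$ this becomes $O(\kappa\log(D^2/\varepsilon)+(L_1D)^2)$. A bound of this form was obtained in [6] only for $U=\mathbb R^d$.

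## 4 Oracle Lower Bounds

Let $\mathcal T_\delta$ be the least $K$ for which some $\delta$-feasible method, using at most $K$ queries, reaches error $\varepsilon$ with probability at least $2/3$ on every instance in every dimension.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that the following hold for all $L_0,L_1>0$, $F_*\ge0$, $D\ge1/L_1$ and $\delta\in[0,1/L_1]$, with absolute implied constants.*

1. *For $\mu$-strongly monotone VIs with $\kappa=L_*/\mu\ge C_0L_1D$ and $\varepsilon\le D^2/100$,*
$$\mathcal T_\delta=\Theta\big(\kappa\log(D^2/\varepsilon)+\Phi_\delta(\kappa)\big).$$
2. *For monotone VIs with $\kappa=L_*D^2/\varepsilon\ge C_0L_1D$,*
$$\mathcal T_\delta=\Theta\big(\kappa+\Phi_\delta(\kappa)\big).$$

The answer to our question thus has three regimes.

- A tolerance $\delta\le D/\kappa$ does not help.
- Beyond that, the extra cost falls as $L_1D^2/\delta$.
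- Once $\delta\ge L_1D^2/\kappa$, the VI is as easy as a globally $L_*$-Lipschitz one. This regime is present when $\kappa\ge(L_1D)^2$.

For example, take a strongly monotone VI with $\varepsilon=D^2/100$ and $\kappa\ge C_0(L_1D)^2$. Feasible methods need $\Theta(\kappa L_1D)$ queries, whereas the relaxed methods need $O(\kappa)$. This holds even for $F_*=0$, when the solution is a root of $F$.

The hard instance is built around a hidden direction. Along it, both the normal component of $F$ and the Lipschitz constant decrease toward the solution. The operator is made flat within distance $\delta$ of $U$ in the region that a method explores, so this direction cannot be detected. The method must therefore solve a chain problem where the Lipschitz constant is largest.

## 5 Conclusion

For $(L_0,L_1)$-Lipschitz VIs, oracle complexity depends on how far a method may stray from the feasible set, and relaxed EG and PEG attain the optimal trade-off. Three cases remain outside our results. We do not treat operators that satisfy the assumptions only on $U$. We do not claim tightness for $\kappa\ll L_1D$ or $\delta>1/L_1$. Finally, for merely monotone VIs our tolerance also applies to the output, and we do not determine the complexity with infeasible queries but an exactly feasible output.

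## References

[1] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[2] Z. Chu, H. Liu, Y. Huang. Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities. arXiv:2610.14839, 2026.

[3] S. Choudhury, N. Loizou. Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. *NeurIPS*, 2025.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[5] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[6] E. Greenberg, N. Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.

[7] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.

[8] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

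[9] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.

[10] M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin. Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators. arXiv:2611.20296, 2026.

[11] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

[12] D. Vankov, A. Nedich, L. Sankar. Generalized smooth variational inequalities: Methods with adaptive stepsizes. *ICML*, 2024.

[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[14] Y. Yao, L. O. Jolaoso, Y. Shehu, J.-C. Yao. Primal methods for constrained variational inequalities: Optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.

[15] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.

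[16] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

# Supplementary Material

## A Further Related Work

**Infeasible and Adaptive Methods.** Tseng's method [11] may evaluate $F$ outside $U$, which saves a projection. The methods of [14] accept infeasibility in order to avoid projections for Lipschitz operators. In our setting projections are free, and infeasibility saves operator evaluations. Parameter-free EG under (2) and quasi-sharpness is studied in [2].

**Origins of the Techniques.** Exact penalization by the distance function is classical [4]. Apart from its last term, (7) follows the standard EG and PEG analysis, with stepsizes adapted from [6]. That last term is a form of the familiar bound on multipliers by a Slater margin. Lemma B.1 applies the argument of [10, Lemma 3.1] to $F-F(x^*)$.

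Lower bounds of order $\kappa\log(1/\varepsilon)$ for Lipschitz problems are known [16]. Our chain is a shift map as in [8], protected against randomized methods by thresholds and a random rotation as in [1, 13]. The new ingredient of the lower bound is the lifting in Lemma B.3, used together with the flattened rotation of Lemma B.2.

## B Technical Lemmas

We write $[t]_\alpha^\beta$ for the projection of $t\in\mathbb R$ onto $[\alpha,\beta]$.

**Lemma B.1.** *Let $\eta(x)=\langle F(x)-F(x^*),x-x^*\rangle$. Then*
$$\|F(x)\|\le F_*+L_1\eta(x)+3L_*(\|x-x^*\|+1/L_1).$$

*Proof.* Assume $F(x)\ne F(x^*)$, and let $v$ have length $1/L_1$ and the direction of $F(x)-F(x^*)$. Monotonicity between $x$ and $x^*+v$ gives
$$\eta(x)-\frac{\|F(x)-F(x^*)\|}{L_1}\ge\langle F(x^*+v)-F(x^*),x-x^*-v\rangle.$$
By Proposition 2.1, $\|F(x^*+v)-F(x^*)\|\le3L_*/L_1$. The claim follows from Cauchy–Schwarz. ∎

**Lemma B.2 (Flattened rotation).** *Let $J(\zeta,s)=(-s,\zeta)$ and $\delta>0$. There is a monotone, $7$-Lipschitz map $R=(R_1,R_2):\mathbb R^2\to\mathbb R^2$ such that*

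- *$R(q)=0$ for $\|q\|\le2\delta$;*
- *$\|R(q)-Jq\|\le16\delta$ for all $q$;*
- *$R(\zeta,0)=(-12\delta,\zeta)$ for $\zeta\le-6\delta$.*

*Proof.* With $r=\|q\|$, set
$$R(q)=\Big[\frac r{2\delta}-2\Big]_0^1Jq+3\,[r-2\delta]_0^{4\delta}\,\frac qr.$$
The three listed properties follow from the formula. The map is continuous, and smooth off three circles.

The Jacobian of the first term has norm at most $4$. Its symmetric part vanishes outside the annulus $4\delta<r<6\delta$, and inside it has eigenvalues $\pm r/(4\delta)\in[-\frac32,\frac32]$. The Jacobian of the second term is symmetric with eigenvalues in $[0,3]$. In the annulus these are $3$ and $3(r-2\delta)/r\ge\frac32$. Hence $R$ is monotone and $7$-Lipschitz. ∎

The next lemma adds a coordinate $z$ along which the Lipschitz constant grows from order $\lambda$ to order $N\lambda$. The construction is a Yosida approximation whose parameter is controlled by $z$.

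**Lemma B.3 (Lifting).** *Let $\lambda,\rho>0$ and $T\ge N\ge1$. Let $Q:\mathbb R^n\to\mathbb R^n$ be $(1-1/T)$-Lipschitz with fixed point $w^*$. There is a Lipschitz map $G=(-g,p)$ from $\mathbb R\times\mathbb R^n$ to itself such that, for all $x=(z,w)$ and $x'=(z',w')$:*

(a) *$G(\rho,w^*)=0$, and $G(z,w)=\big(0,\frac{N\lambda}4(w-Q(w))\big)$ for $z\ge N\rho$;*

(b) *$\langle G(x)-G(x'),x-x'\rangle\ge\frac{N\lambda}{24T}\|w-w'\|^2$;*

(c) *$\|G(x)-G(x')\|\le20\max\{\phi(x),\phi(x')\}\|x-x'\|$, where $\phi(x)=\lambda+(\lambda|z|+\|p(x)\|)/\rho$.*

*Proof.* It suffices to treat $\lambda=\rho=1$. In general, apply that case to $Q(\rho\,\cdot)/\rho$ and take $\lambda\rho\,G(\cdot/\rho)$.

**Construction.** For $b\in[1,N]$ and $q\in\mathbb R^n$, put
$$v=\frac{q+Q(q)}2,\qquad p=\frac N4(q-Q(q)),\qquad u=\frac pb,\qquad\sigma=\frac{\|u\|^2}2.$$
Given $(z,w)$, choose $(b,q)$ such that
$$w=v+u+p/N,\qquad b=[z+\sigma]_1^N, \tag{9}$$
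and set $g=(b-z)_+$.

Such a pair exists. With $\alpha=(N/b+1)/4\ge\frac12$, the first equation reads
$$q=\frac{w+(\alpha-\frac12)Q(q)}{\alpha+\frac12}.$$
The right side is a contraction in $q$, uniformly in $b$, so its fixed point is continuous in $b$. The second equation then has a solution by the intermediate value theorem.

We show below that $G$ does not depend on the choice of $(b,q)$. Taking $(b,q)=(1,w^*)$ and $(b,q)=(N,w)$ then gives (a).

**Proof of (b).** Take two points and a solution of (9) for each. Denote differences by $\Delta$ and averages by a bar. Since $\Delta p=\bar b\,\Delta u+\Delta b\,\bar u$ and $\Delta\sigma=\langle\bar u,\Delta u\rangle$,
$$\langle\Delta p,\Delta u\rangle=\bar b\|\Delta u\|^2+\Delta b\,\Delta\sigma.$$
The number $\sigma-g$ is zero if $z+\sigma\in[1,N]$, nonnegative if $z+\sigma>N$, and negative if $z+\sigma<1$. It therefore lies in the normal cone of $[1,N]$ at $b$, which gives $\Delta b\,\Delta\sigma\ge\Delta b\,\Delta g$. From $g=(b-z)_+$ we get $\Delta g(\Delta b-\Delta z)\ge(\Delta g)^2$. Finally,
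$$\langle\Delta p,\Delta v\rangle=\frac N8\big(\|\Delta q\|^2-\|\Delta Q(q)\|^2\big)\ge\frac N{8T}\|\Delta q\|^2\ge\frac N{8T}\|\Delta v\|^2.$$
Combining these facts with (9),
$$I:=\langle\Delta G,\Delta x\rangle\ge(\Delta g)^2+\bar b\|\Delta u\|^2+\frac{\|\Delta p\|^2}N+\frac N{8T}\|\Delta v\|^2. \tag{10}$$
In particular $I\ge\|\Delta G\|^2/N$, so $G$ is well defined and $N$-Lipschitz. Since $N\le T$, (10) also gives
$$I\ge\frac N{8T}\big(\|\Delta u\|^2+\|\Delta p/N\|^2+\|\Delta v\|^2\big)\ge\frac N{24T}\|\Delta w\|^2.$$

**Proof of (c).** Here $\phi=1+|z|+\|p\|$. If $\|u\|\ge1$ then $b\le\|p\|$, and otherwise $b\le1+|z|$. So $b\le\phi$ always. If $b=N$ at either point, (c) follows from the $N$-Lipschitz bound.

Otherwise $z+\sigma\le b$ at both points, so $b+\|u\|^2\le3b+2|z|\le5\phi$ at both. Hence $M:=\bar b+\|\bar u\|^2$ satisfies $1\le M\le5\max\{\phi(x),\phi(x')\}$. In this case $b=z+g$ at both points, so
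$$\|\Delta p\|\le\bar b\|\Delta u\|+\|\bar u\|(|\Delta g|+|\Delta z|).$$
Squaring and using (10),
$$\|\Delta G\|^2\le3MI+3M\|\Delta x\|^2\le3M\|\Delta G\|\|\Delta x\|+3M^2\|\Delta x\|^2.$$
Thus $\|\Delta G\|\le4M\|\Delta x\|$, which proves (c). ∎

## C Proofs for Setting and Stepsizes

### C.1 Proof of Lemma 2.2

The map $\Pi_{\gamma_k}$ is nonexpansive and moves $x_k\in U_\delta$ by at most $\gamma_k\tau$. Hence
$$\|\hat x_k-x_k\|\le\gamma_k(\|F(\tilde x_k)\|+\tau)\le\nu/L_1.$$
So $L_1\|\hat x_k-\tilde x_k\|\le\nu+L_1\|x_k-\tilde x_k\|$. Proposition 2.1 and (5) give the second inequality in (6), and nonexpansiveness gives the first.

Let $y\in U$. Apply the subgradient inequality for $m_k\in\partial h(x_{k+1})$ at $y$, where $h=0$. If $m_k\ne0$, apply it also at $y+\delta m_k/\|m_k\|$, where $h\le\tau\delta$. Together these give
$$\langle m_k,x_{k+1}-y\rangle\ge h(x_{k+1})+\delta(\|m_k\|-\tau)_+.$$
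The first step of (4) gives
$$\Big\langle\frac{x_k-\hat x_k}{\gamma_k}-F(\tilde x_k),\ \hat x_k-x_{k+1}\Big\rangle\ge h(\hat x_k)-h(x_{k+1}).$$
Add the two inequalities, multiply by $2\gamma_k$, expand the inner products and use (6). With $E_k$ denoting the bracket in (7), we obtain
$$\|x_{k+1}-y\|^2+\|x_{k+1}-\hat x_k\|^2\le\|x_k-y\|^2-\|x_k-\hat x_k\|^2+2C_\nu d_k\|x_{k+1}-\hat x_k\|-2\gamma_kE_k.$$
For EG, bound the cross term by $C_\nu^2d_k^2+\|x_{k+1}-\hat x_k\|^2$. For PEG, bound it by $2C_\nu^2d_k^2$ and use $\|x_k-\hat x_k\|^2+\|x_k-\tilde x_k\|^2\ge d_k^2/2$. Both cases give (7). ∎

### C.2 Proof of Lemma 2.3

By (3), $\langle F(x^*),\hat x_k-x^*\rangle+h(\hat x_k)\ge0$. So (7) at $y=x^*$ yields
$$\Delta_k\ge\theta d_k^2+2\gamma_k\eta(\hat x_k)+2\gamma_k\delta(\|m_k\|-\tau)_+, \tag{11}$$
and all three terms are nonnegative. From (5), (6) and $\nu e^{-t}\ge\nu-t$ for $t\ge0$,
$$\nu\le\gamma_k(L_0+L_1\tau)+L_1\gamma_k\|F(\hat x_k)\|+2L_1d_k. \tag{12}$$
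We bound $\|F(\hat x_k)\|$ in two ways.

First, $\|\hat x_k-x^*\|\le\sqrt{V_k}+1/L_1$. Lemma B.1 and (11) turn (12) into
$$\nu\le9L_*\gamma_k+3L_*L_1\gamma_k\sqrt{V_k}+\tfrac12L_1^2\Delta_k+2L_1d_k.$$

Second, let $\delta>0$. By (6), $\|x_k-x_{k+1}\|\le2d_k$, so $\gamma_k\|F(\hat x_k)\|\le\gamma_k\|m_k\|+2d_k$. By (11), $\gamma_k\|m_k\|\le\gamma_k\tau+\Delta_k/(2\delta)$. Then (12) gives
$$\nu\le5L_*\gamma_k+\frac{L_1\Delta_k}{2\delta}+4L_1d_k.$$

Finally, Young's inequality and (11) give $4L_1d_k\le\nu/2+8L_1^2\Delta_k/(\nu\theta)$. Substituting into both bounds proves (8). ∎

## D Proofs of Convergence Results

Let $\Gamma_K=\sum_{k<K}\gamma_k$ and $S_K=\sum_{k<K}\gamma_k\sqrt{V_k}$. Since $\sum_k\Delta_k\le V_0\le D^2$, summing (8) gives
$$\frac{\nu K}2\le9L_*\Gamma_K+\min\Big\{3L_*L_1S_K,\ \frac{L_1D^2}{2\delta}\Big\}+\frac{9(L_1D)^2}{\nu\theta}. \tag{13}$$

### D.1 Proof of Theorem 3.1

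Sum (7), and use monotonicity and the convexity of $h$. For every $y\in B$,
$$2\Gamma_K\big(\langle F(y),\bar x_K-y\rangle+h(\bar x_K)\big)\le\|x_0-y\|^2\le9D^2.$$
If $\operatorname{Err}(\bar x_K)>\varepsilon$, then $L_*\Gamma_K\le9\kappa/2$. Since $S_K\le D\Gamma_K$, (13) then gives
$$\frac{\nu K}2\le41\kappa+14\Phi_\delta(\kappa)+\frac{9(L_1D)^2}{\nu\theta}.$$
This is impossible for the stated $K$ with $c_\nu$ large enough. ∎

### D.2 Proof of Theorem 3.2

Comparing strong monotonicity with (2) at nearby points shows that $\mu\le L_0+L_1\|F(x)\|$ on $U_{1/L_1}$. Hence $\gamma_k\mu\le1$. Also $\sqrt{V_k}\le\|\hat x_k-x^*\|+d_k$. So (11) gives
$$\Delta_k\ge\theta d_k^2+2\gamma_k\mu\|\hat x_k-x^*\|^2\ge\tfrac12\theta\mu\gamma_kV_k.$$
Suppose $V_K>\varepsilon$. Then
$$\Gamma_K\le\frac2{\theta\mu}\sum_{k<K}\frac{\Delta_k}{V_k}\le\frac2{\theta\mu}\log\frac{D^2}\varepsilon,\qquad S_K\le\frac2{\theta\mu}\sum_{k<K}\frac{\Delta_k}{\sqrt{V_k}}\le\frac{4D}{\theta\mu}.$$
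By (13),
$$\frac{\nu\theta K}2\le18\kappa\log\frac{D^2}\varepsilon+12\Phi_\delta(\kappa)+\frac{9(L_1D)^2}\nu.$$
This is again impossible for the stated $K$. ∎

## E Proof of Theorem 4.1

The upper bounds follow from Theorems 3.1 and 3.2. For the lower bounds, put $a=10^{-3}$ and let $\kappa=L_*/\mu\ge10^7L_1D$. We do not optimize constants.

We may assume $\delta\ge D/\kappa$. Indeed, raising $\delta$ to this value only helps the method and leaves $\Phi_\delta(\kappa)$ unchanged. Put $\lambda=aL_*$ and $\psi(s)=[s]_{-1/L_1}^{1/L_1}$. All instances have $x_0=0$.

### E.1 The Chain

Let $T\ge2$ and let $j\ge1$ be an integer. Take orthonormal vectors $e_1,\dots,e_{2j}\in\mathbb R^n$. Choose $c_i>0$ proportional to $(1-1/T)^{2i}$ with $\sum_ic_i^2=D^2/4$. Define
$$\chi(r)=\frac{(Tr-1)_+}{T-1},\qquad Q(w)=c_1e_1+\sum_{i=2}^{2j}c_i\,\chi\Big(\frac{\langle e_{i-1},w\rangle}{c_{i-1}}\Big)e_i.$$
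The function $\chi$ vanishes for $r\le1/T$, satisfies $\chi(1)=1$, and is $(1-1/T)^{-1}$-Lipschitz. So $Q$ is $(1-1/T)$-Lipschitz with fixed point $w^*=\sum_ic_ie_i$.

The tail $t=\sum_{i>j}c_ie_i$ satisfies
$$\|t\|^2=\frac\beta{1+\beta}\cdot\frac{D^2}4,\qquad\beta=(1-1/T)^{4j}\ge4^{-4j/T}. \tag{14}$$
In particular, $\|t\|^2\ge D^2/20$ when $j\le T/4$.

### E.2 The Instances

**Instance I.** Take $T=a\kappa$, any $j$, and
$$U=\{(w,s'):\|w\|\le D,\ s'=0\},\qquad F(w,s')=\big(\lambda(w-Q(w)),\ F_*+\mu\psi(s')\big).$$
This operator is monotone, and it is $\mu$-strongly monotone on $U_{1/L_1}$. The solution is $x^*=(w^*,0)$, with $\|F(x^*)\|=F_*$. The last component guarantees that everywhere
$$L_0+L_1\|F(x)\|\ge L_*-\mu\ge L_*/2. \tag{15}$$
Since $F$ is $2\lambda$-Lipschitz, (2) holds.

**Instance II.** Put
$$N=\frac{aL_1D^2}{\kappa\delta},\qquad\rho=\frac D{4N},\qquad\omega=\frac{a\mu D}\delta,\qquad T=\frac{N\lambda}{624\mu}=\frac{a^2L_1D^2}{624\,\delta},\qquad j=\lfloor T/4\rfloor.$$
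We use this instance only when $N\ge1$. In that case
$$T\ge16N,\qquad\delta\le aD,\qquad\omega\le aL_*,\qquad\frac1\rho\le4aL_1,\qquad\frac\lambda\rho=4aL_1\omega. \tag{16}$$

The variable is $x=(y,w,s,s')\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R$, and
$$U=\{x:\|(y,w)\|\le D,\ s=s'=0\}.$$
Fix a unit vector $e_0\in\mathbb R^n$. Write $\zeta=\langle e_0,y\rangle$ and $z=D/2+\zeta$, and let $\zeta^*=\rho-D/2\in[-D/2,-D/4]$. With $R$ and $(g,p)$ from Lemmas B.2 and B.3, define
$$\begin{aligned}
F_y&=2\mu y+\Big[-g(z,w)+\omega R_1(\zeta,s)+(12\omega\delta-2\mu\zeta^*)\,\chi\Big(\frac{\langle t,w\rangle}{\|t\|^2}\Big)\Big]e_0,\\
F_w&=p(z,w),\\
F_s&=\omega\big(R_2(\zeta,s)-\zeta^*\big)+\mu\psi(s),\\
F_{s'}&=F_*+\mu\psi(s').
\end{aligned}$$

*Solution.* Let $x^*=(\zeta^*e_0,w^*,0,0)$, so $\|x^*\|\le D/\sqrt2$. At $x^*$ we have $z=\rho$, $R=(-12\delta,\zeta^*)$ and $\chi=1$. Hence $F(x^*)=(0,0,0,F_*)$, and $x^*$ solves the VI.

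*Monotonicity.* The term containing $\chi$ is Lipschitz in $w$ with constant at most $2(1+12a)\mu D/\|t\|\le10\mu$. Lemma B.3(b) has modulus $N\lambda/(24T)=26\mu$, and $R$ is monotone. So the terms other than $\mu\psi$ contribute to $\langle\Delta F,\Delta x\rangle$ at least
$$2\mu\|\Delta y\|^2-10\mu\|\Delta y\|\|\Delta w\|+26\mu\|\Delta w\|^2\ge\mu(\|\Delta y\|^2+\|\Delta w\|^2).$$
Thus $F$ is monotone everywhere. It is $\mu$-strongly monotone where $|s|,|s'|\le1/L_1$, a region containing $U_{1/L_1}$.

*Condition (2).* By Lemma B.2, (16) and $\delta\le1/L_1$,
$$L_1\omega|\zeta-\zeta^*|\le L_1|F_s|+16L_1\omega\delta+\mu\le L_1\|F\|+L_*.$$
Also $|z|\le\rho+|\zeta-\zeta^*|$ and $\|p\|\le\|F\|$. So by Lemma B.3(c) and (16), the terms containing $g$ and $p$ have pointwise Lipschitz constant at most
$$20\big(2\lambda+4aL_1\omega|\zeta-\zeta^*|+4aL_1\|p\|\big)\le120aL_*+160aL_1\|F\|.$$
The remaining terms have Lipschitz constant at most $7\omega+12\mu\le19aL_*$. Inequality (15) holds here too. Therefore
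$$\limsup_{x'\to x}\frac{\|F(x')-F(x)\|}{\|x'-x\|}\le438a\,(L_0+L_1\|F(x)\|)\le L_0+L_1\|F(x)\|.$$
Since $F$ is Lipschitz, integrating along segments gives (2).

### E.3 What a Method Can Learn

**Lemma E.1.** *Consider either instance and a $\delta$-feasible method making at most $j-1$ queries. For $n$ large enough, the vectors $e_i$ can be chosen so that, with probability at least $0.9$, the $w$-component of the output satisfies $\|\bar w-w^*\|\ge\|t\|/2$.*

*Proof.* We treat Instance II. For Instance I, omit $y$ and $s$ and replace $N\lambda/4$ by $\lambda$.

Pad the method to exactly $j-1$ queries, and call its output the $j$-th point. Call the $k$-th point $(y,w,s,s')$ *good* if
$$|\langle e_0,y\rangle|\le\delta\qquad\text{and}\qquad\langle e_i,w\rangle\le c_i/T\quad\text{for all }i\ge k.$$
At a good point we have $z\ge D/4=N\rho$, $\|(\zeta,s)\|\le2\delta$ and $\langle t,w\rangle\le\|t\|^2/T$. The oracle therefore returns
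$$\Big(2\mu y,\ \ \tfrac{N\lambda}4(w-Q_k(w)),\ \ \mu\psi(s)-\omega\zeta^*,\ \ F_*+\mu\psi(s')\Big), \tag{17}$$
where $Q_k$ keeps only the terms of $Q$ with $i\le k$. Of the hidden vectors, (17) involves only $e_1,\dots,e_k$.

Fix the random seed of the method. Draw $e_1,\dots,e_{2j}$ as a uniformly random orthonormal family, and independently draw $e_0$ uniformly from the unit sphere. Simulate the method by answering its $k$-th query with (17), whether or not that point is good.

The $k$-th simulated point has norm at most $2D$ and depends only on $e_1,\dots,e_{k-1}$. Given these vectors, $e_0$ and each $e_i$ with $i\ge k$ are uniform on the unit sphere of a subspace of dimension at least $n-2j$. Each inner product in the definition of goodness thus has second moment at most $4D^2/(n-2j)$.

The thresholds do not depend on $n$. By Chebyshev's inequality and a union bound, all $j$ simulated points are good with probability at least $0.9$ once $n$ is large, uniformly in the seed. On this event the simulated and true runs coincide, by induction on $k$, and
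$$\|\bar w-w^*\|\ge\frac{\langle t,w^*-\bar w\rangle}{\|t\|}\ge(1-1/T)\|t\|\ge\frac{\|t\|}2.$$
Averaging over the seed gives one choice of the vectors for which this has probability at least $0.9$. ∎

### E.4 Strongly Monotone VIs

Suppose a method succeeds with $K$ queries. Apply Lemma E.1 and (14) to Instance I with $j=K+1$. This gives
$$\varepsilon\ge4^{-4(K+1)/(a\kappa)}\,\frac{D^2}{32}.$$
Since $\varepsilon\le D^2/100$, it follows that $K=\Omega(\kappa\log(D^2/\varepsilon))$.

If $N<1$, then $\Phi_\delta(\kappa)=L_1D^2/\delta<\kappa/a$, and the bound just proved suffices. If $N\ge1$, use Instance II. With fewer than $\lfloor T/4\rfloor$ queries, the squared error is at least $D^2/80>\varepsilon$ with probability at least $0.9$. Hence $K\ge\lfloor T/4\rfloor=\Omega(\Phi_\delta(\kappa))$. This proves part 1.

### E.5 Monotone VIs

Use the same instances with $\mu=1000\varepsilon/D^2$, taking $j=\lfloor T/4\rfloor$ in both. Their hypotheses hold for $C_0=10^{10}$.

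Let $\bar x$ be an output satisfying the conclusion of Lemma E.1. Let $u$ be $\bar x$ with its coordinates $s,s'$ set to zero, so $\|u-x^*\|\ge D/\sqrt{80}>D/10$. Let $v$ be the point of $[x^*,u]$ at distance $D/20$ from $x^*$. Then $v\in B$, and $u-v$ is a multiple of $v-x^*$ with coefficient at least $1$. By (1) and strong monotonicity,
$$\langle F(v),u-v\rangle\ge\langle F(v),v-x^*\rangle\ge\mu D^2/400.$$
Next, $F_{s'}(v)=F_*$, and in Instance II we have $|F_s(v)|\le7\omega D/20$. Therefore
$$\langle F(v),\bar x-u\rangle\ge-\tfrac7{20}a\mu D^2-F_*\operatorname{dist}(\bar x,U).$$
Adding the two inequalities gives $\operatorname{Err}(\bar x)\ge\mu D^2/500>\varepsilon$.

So a successful method needs at least $\lfloor T/4\rfloor$ queries for each of the two values of $T$. Instance I gives $\Omega(L_*D^2/\varepsilon)$. If $N\ge1$, Instance II gives $\Omega(\Phi_\delta(L_*D^2/\varepsilon))$. If $N<1$, that term is dominated by the first. This proves part 2. ∎
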